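\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\nn}[1]{\langle #1\rangle}
\allowdisplaybreaks
\begin{document}

\title{Exact rates in the asymmetric Laplace approximation\\ of lattice geometric sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-12mm}

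\begin{abstract}
Consider a geometric random sum of i.i.d.\ centred random variables with vanishing third moment and finite fourth moment, to each of which a drift $a\sqrt p$ is added. In a smooth Wasserstein distance its asymmetric Laplace approximation has error $O(p)$. We ask how much of this fast rate survives in the Kolmogorov and Wasserstein distances when the variables have a lattice distribution of maximal span one on $\theta+\Z$, and we find the order of both distances in terms of the continued fraction of $\theta+a\sqrt p$. If $\theta$ is rational and $a\neq0$, the Wasserstein distance is of order $p$ and the Kolmogorov distance is asymptotic to an explicit multiple of $p^{3/4}$, whereas both are of order $p^{1/2}$ when $a=0$. If $\theta$ is irrational and $a\neq0$, neither distance is $o(p^{3/4})$, and the exponent is decided by the rational approximations to $\theta$ from the side selected by the sign of $a$. Without the lattice assumption, the Kolmogorov distance averaged over $a\in[-A,A]$ is $O(p^{3/4})$, and this exponent is optimal.
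\end{abstract}

\noindent{\bf Keywords:} asymmetric Laplace distribution; geometric random sum; rate of convergence; lattice distribution; continued fraction

\noindent{\bf AMS 2020 Subject Classification:} Primary 60F05; 62E17; Secondary 11K60

\section{Introduction}\label{sec1}

In 1945, Esseen \cite{esseen} showed that, for lattice summands, the error in the central limit theorem contains an oscillating term of order $n^{-1/2}$, built from the sawtooth function
\[
\psi(x)=\lfloor x\rfloor-x+\tfrac12.
\]
No amount of moment matching removes this term. It is visible in both the Kolmogorov and the Wasserstein distance,
\[
\dK(W,Z)=\|F_W-F_Z\|,\qquad \dW(W,Z)=\|F_W-F_Z\|_1,
\]
where $F_W$ and $F_Z$ are distribution functions, and $\|\cdot\|$ and $\|\cdot\|_1$ are the supremum and $L^1$ norms on $\R$. For this reason, fast rates under a vanishing third moment are usually stated either under Cram\'er's condition or in a weaker metric, such as the distance $d_2$ generated by test functions with $\|h''\|\le1$.

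This paper concerns the fate of Esseen's term when the number of summands is geometric. Throughout, $X,X_1,X_2,\ldots$ are i.i.d.\ with
\begin{equation}\label{mom}
\E[X]=\E[X^3]=0,\qquad \E[X^2]=\sigma^2>0,\qquad \E[X^4]<\infty,
\end{equation}
and $N$ is independent of them, with $\Pb(N=n)=p(1-p)^{n-1}$ for $n\geq1$. For $a\in\R$ put
\[
W=\sqrt p\sum_{i=1}^N(X_i+a\sqrt p).
\]
As $p\to0$, $W$ converges in distribution to an asymmetric Laplace random variable $Z\sim\mathrm{AL}(0,a,\sigma)$, with characteristic function $\phi_Z(t)=(1+\sigma^2t^2/2-\ii at)^{-1}$. Equivalently, $Z$ is conditionally $\mathrm N(aE,\sigma^2E)$ given a unit exponential variable $E$; see \cite{kkp}. Such sums are used as models of price changes, where lattice summands are natural. Except where stated otherwise in Section \ref{sec4.3}, we assume that
\begin{equation}\label{lat}
\Pb(X\in\theta+\Z)=1,\quad\text{and the maximal span of $X$ is $1$}.
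\end{equation}
Any other span is reduced to this case by rescaling $X$ and $a$. We call $\theta$ the \emph{offset}.

For $a=0$, error bounds of order $p^{1/2}$ are given in \cite{dobler,gaunt,pike}, and Gaunt \cite{gaunt} proved that $d_2(W,Z)=O(p)$ under \eqref{mom}. Rates for random sums with non-zero means and variance-gamma limits are studied in \cite{bzk}. Our starting point is Theorem 4.2 of Daly, Gaunt and Sutcliffe \cite{dgs}, which for general $a$ states bounds of order $p^{1/2}$ for $\dK$ and $\dW$, and a bound of order $p$ for $d_2$ under \eqref{mom}. Is the change of metric needed for the faster rate? If $a=0$ and $X$ is integer-valued it is, since $W$ then lives on $\sqrt p\,\Z$. If $a\neq0$ this argument breaks down. Each summand moves the lattice by
\[
\alpha=\theta+a\sqrt p\pmod 1,
\]
so Esseen's term is averaged along an orbit of a rotation whose angle changes with $p$.

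Our main result, Theorem \ref{main}, determines the outcome. Let $\nn{x}$ be the distance from $x$ to $\Z$ and let $q_0<q_1<\cdots$ be the continued fraction denominators of $\alpha$. Under \eqref{mom} and \eqref{lat}, uniformly for bounded $a$ and $p\le1/2$,
\begin{equation}\label{intro}
\dK(W,Z)\asymp \sum_j\frac{p}{q_j\sqrt{p+\nn{q_j\alpha}}},\qquad
\dW(W,Z)+p\asymp p+\max_{k\geq1}\frac{p^{3/2}}{k(p+\nn{k\alpha})}.
\end{equation}
Here $\asymp$ means that the ratio of the two sides lies between positive constants, which we do not make explicit. In particular, for fixed $a$ and $p\to0$, asymmetry can either speed up or slow down the convergence:
\begin{center}
\begin{tabular}{l|l|l}
offset $\theta$ & $a=0$ & $a\neq0$\\ \hline
rational & $\dK\asymp\dW\asymp p^{1/2}$ & $\dK\asymp p^{3/4}$, \ $\dW\asymp p$\\
badly approximable & both $O(p)$ & both $O(p^{3/4})$, neither $o(p^{3/4})$
\end{tabular}
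\end{center}
There are even four-point distributions for which both distances are $O(p^{3/4})$ when $a>0$, while neither is $O(p^{1/2+\epsilon})$ for any $\epsilon>0$ when $a<0$.

Expansions for geometric sums with a fixed, strongly non-lattice summand distribution are due to Blanchet and Glynn \cite{bg}. For a deterministic number of summands, Diophantine approximation is known to control the error of normal approximation for discrete non-lattice laws; see Bobkov \cite{bobkov}, who characterises polynomial rates up to logarithmic factors, and Dolgopyat and Fernando \cite{df}. The work closest to ours in method is that of Decrouez and Hall \cite{dh} on the sum of two lattice sample means. They also reduce the error to a weighted sum of sawtooth functions along a rotation, which they bound from above in terms of the type of an irrational number. We have not found the estimates \eqref{intro} in the literature, even for $a=0$, nor any rate better than $p^{1/2}$ in these two distances for lattice summands with $a\ne0$.

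Section \ref{sec2} identifies $F_W-F_Z$ with a sawtooth sum, up to an error $O(p)$. Section \ref{sec3} proves \eqref{intro}. In Section \ref{sec4} we draw the consequences: the sharp constant for rational offsets (Section \ref{sec4.1}), a one-sided Diophantine criterion for irrational offsets (Section \ref{sec4.2}), and bounds on average over the drift (Section \ref{sec4.3}).

\begin{remark}
We do not use the bounds of \cite{dgs}. They are derived from a distribution $Y^A$ that satisfies $\frac12(\mathrm{Var}(Y)-m^2)\E[f''(Y^A)]=\E[f(Y)-f(0)-mf'(Y)]$, where $m=\E[Y]$ and $\mathrm{Var}(Y)>m^2$. If $m>0$ and $b=\operatorname{ess\,sup}Y<\infty$, take $f(x)=(x-v)_+^2$ with $\max(0,b-2m)<v<b$. Then $f''\geq0$ but the right-hand side is negative. So the existence statement in \cite[Proposition 3.2(ii)]{dgs} needs a further hypothesis, and that coupling is not available for our basic examples.
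\end{remark}

\section{A sawtooth expansion for geometric random sums}\label{sec2}

In Sections \ref{sec2} and \ref{sec3} we assume \eqref{mom} and \eqref{lat}, fix $A>0$, and let $|a|\le A$ and $0<p\le1/2$. The positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $A$ and the distribution of $X$. We write $\phi$ for the characteristic function of $X$, and $g_t$ and $G_t$ for the density and distribution function of $\mathrm N(0,\sigma^2t)$. For $t>0$ and $y\in\R$ let
\[
\delta=a\sqrt p,\qquad \mu_t=p(1-p)^{t-1},\qquad w_y(t)=\mu_t\,g_t(y-\delta t).
\]
Note that $\mu_t\le2p\e^{-pt}$, so that $\sum_{n\geq1}\mu_nn^{-1/2}\le C\sqrt p$. Also
\begin{equation}\label{w0}
w_0(t)=\frac{p\,\e^{-\lambda t}}{(1-p)\sigma\sqrt{2\pi t}},\qquad \lambda=-\log(1-p)+\frac{\delta^2}{2\sigma^2}\asymp p.
\end{equation}

\begin{lemma}\label{lem1}
Let $D(y)=\sum_{n\geq1}w_y(n)\psi(y-n\alpha)$. Then
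\[
F_W(x)-F_Z(x)=D(x/\sqrt p)+R(x),\qquad\text{where}\quad \|R\|+\|R\|_1\le Cp.
\]
\end{lemma}

The second lemma collects what we need about the weights and their transform $\widehat w_y(\beta)=\sum_{n\geq1}w_y(n)\e^{-2\pi\ii n\beta}$.

\begin{lemma}\label{lem2}
(i) The function $w_y$ is unimodal on $(0,\infty)$, and $w_y(t)\le Cp\,t^{-1/2}\e^{-pt}$.

\medskip\noindent(ii) For $|v|\le1$,
\[
\sum_{n\geq1}|w_v(n)-w_0(n)|\le Cp,\qquad \sum_{n\geq1}\int_\R|w_{y+v}(n)-w_y(n)|\dd y\le C\sqrt p.
\]
(iii) For all $\beta\in\R$, $|\widehat w_0(\beta)|\asymp p\,(p+\nn\beta)^{-1/2}$.

\medskip\noindent(iv) We have $\int_\R\sup_\beta|\widehat w_y(\beta)|\dd y=1$, and $\int_\R\sup_{\nn\beta\geq\eta}|\widehat w_y(\beta)|\dd y\le Cp/\eta$ for $0<\eta\le1/2$.
\end{lemma}

\begin{remark}
Averaging Esseen's expansion over $N$ with its uniform $O(1/n)$ remainder would give an error $O(p\log(1/p))$, which can exceed the right-hand sides of \eqref{intro}. To remove the logarithm we show that the remainder is smaller near the centre of the distribution.
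\end{remark}

\noindent\emph{Proof of Lemma \ref{lem1}.} Let $S_n=X_1+\cdots+X_n$ and
\[
R_n(v)=\Pb(S_n\le v)-G_n(v)-g_n(v)\psi(v-n\theta).
\]
For $u\in n\theta+\Z$ put $\rho_n(u)=\Pb(S_n=u)-g_n(u)$. The non-uniform local limit theorem \cite[Theorem 22.1]{br} with four moments, in which the first correction term vanishes because $\E[X^3]=0$, gives
\[
|\rho_n(u)|\le Cn^{-3/2}(1+|u|/\sqrt n)^{-4}.
\]
The same bound holds for $|g_n''(u)|$. Let $\Psi$ be a periodic primitive of $\psi$. Since $\mathrm d\psi$ is counting measure on $\Z$ minus Lebesgue measure, two integrations by parts give
\[
R_n(v)=\sum_{u\le v}\rho_n(u)+\int_{-\infty}^vg_n''(u)\Psi(u-n\theta)\dd u-g_n'(v)\Psi(v-n\theta).
\]
Choose $v_n\in n\theta+\frac12+\Z$ with $|v_n|\le\frac12$. Using $R_n(\pm\infty)=0$ for the first inequality below, and $|g_n'(v)|\le C|v|n^{-3/2}$ for the second, we obtain
\begin{equation}\label{Rn}
|R_n(v)|\le Cn^{-1}(1+|v|/\sqrt n)^{-3},\qquad |R_n(v)-R_n(v_n)|\le Cn^{-3/2}(1+|v|).
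\end{equation}

We next show that $\sum_n|R_n(v_n)|<\infty$. As $\psi(v_n-n\theta)=0$, we have $R_n(v_n)=\Pb(S_n\le v_n)-G_n(v_n)$. Integrating the Dirichlet kernel gives the first of the formulas
\begin{align*}
\Pb(S_n\le v_n)&=\frac12+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sin(tv_n)\operatorname{Re}\phi(t)^n-\cos(tv_n)\operatorname{Im}\phi(t)^n}{2\sin(t/2)}\dd t,\\
G_n(v_n)&=\frac12+\frac1{2\pi}\int_\R\frac{\sin(tv_n)}t\,\e^{-n\sigma^2t^2/2}\dd t.
\end{align*}
On $[-\pi,\pi]$ we have $|\phi(t)|\le\e^{-ct^2}$ by \eqref{lat}, and hence $|\phi(t)^n-\e^{-n\sigma^2t^2/2}|\le Cnt^4\e^{-cnt^2}$ by \eqref{mom}. Also $\sin(tv_n)/(2\sin(t/2))=\sin(tv_n)/t+O(t^2)$. Therefore
\[
|R_n(v_n)|\le Cn^{-3/2}+C\int_0^\pi|\operatorname{Im}\phi(t)^n|\frac{\mathrm dt}t.
\]
Now $|\operatorname{Im}z^n|\le n|z|^{n-1}|\operatorname{Im}z|$ and $\sum_nn|\phi(t)|^{n-1}\le Ct^{-4}$. So the sum over $n$ of the last integral is at most a constant times
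\[
\int_0^\pi\frac{|\operatorname{Im}\phi(t)|}{t^5}\dd t\le\E\int_0^\infty\frac{|\sin(tX)-tX+t^3X^3/6|}{t^5}\dd t=C\,\E[X^4]<\infty.
\]

Combining this with \eqref{Rn}, we get $|R_n(v)|\le\epsilon_n+Cn^{-1}m(v/\sqrt n)$, where $\sum_n\epsilon_n\le C$ and $m(z)=\min(|z|,1/|z|)$. The function $m$ is $1$-Lipschitz, and splitting at $n=y^2$ shows that $\sum_nn^{-1}m(y/\sqrt n)\le C$ for all $y$. Hence
\begin{equation}\label{Rsup}
\sum_n\mu_n|R_n(y-n\delta)|\le Cp+C|\delta|\sum_n\mu_nn^{-1/2}\le Cp.
\end{equation}
By \eqref{Rn} we also have $\|R_n\|_1\le Cn^{-1/2}$, so that
\begin{equation}\label{RL1}
\int_\R\sum_n\mu_n|R_n(x/\sqrt p-n\delta)|\dd x\le C\sqrt p\sum_n\mu_nn^{-1/2}\le Cp.
\end{equation}

Put $J_x(u)=G_u(x-au)$. Then $F_Z(x)=\E[J_x(E)]$, and conditioning on $N$ gives
\[
F_W(x)=\E[J_x(pN)]+D(x/\sqrt p)+\sum_n\mu_nR_n(x/\sqrt p-n\delta).
\]
Since $|\Pb(pN>u)-\e^{-u}|=|(1-p)^{\lfloor u/p\rfloor}-\e^{-u}|\le Cp\,\e^{-u/2}$,
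\[
|\E[J_x(pN)]-\E[J_x(E)]|\le Cp\int_0^\infty|J_x'(u)|\e^{-u/2}\dd u.
\]
The function $J_x$ takes values in $[0,1]$ and has at most two intervals of monotonicity, so $\int_0^\infty|J_x'(u)|\dd u\le2$. Moreover $\int_\R|J_x'(u)|\dd x\le|a|+\sigma u^{-1/2}$. Thus the last display is $O(p)$ in both norms. Together with \eqref{Rsup} and \eqref{RL1}, this proves the lemma. \qed

\bigskip

\noindent\emph{Proof of Lemma \ref{lem2}.} (i) The bound is immediate. The logarithmic derivative of $w_y$ is $y^2/(2\sigma^2t^2)-1/(2t)-\lambda$, which changes sign at most once, from positive to negative.

\medskip\noindent(ii) From $|g_n'(u)|\le C|u|n^{-3/2}$ we get $|w_v(n)-w_0(n)|\le C\mu_n(n^{-3/2}+|\delta|n^{-1/2})$, which gives the first bound. The second follows from $\|g_n'\|_1\le Cn^{-1/2}$.

\medskip\noindent(iii) Let $z=\e^{-\lambda-2\pi\ii\beta}$, so that $|z|\asymp1$ and $|1-z|\asymp p+\nn\beta$. By \eqref{w0}, $|\widehat w_0(\beta)|$ is comparable to $p$ times the modulus of
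\[
\sum_{n\geq1}\frac{z^n}{\sqrt n}=\frac z{\sqrt\pi}\int_0^\infty\frac{t^{-1/2}}{\e^t-z}\dd t.
\]
The denominator has positive real part and constant imaginary part. The integrand therefore stays in one closed quadrant, and the modulus of the integral is comparable to the integral of the modulus. Since $|\e^t-z|\asymp\e^t-1+|1-z|$, the latter is comparable to $|1-z|^{-1/2}$.

\medskip\noindent(iv) The first supremum is attained at $\beta=0$, and its integral is $\sum_n\mu_n=1$. For the second claim, note that $\partial_tw=(\frac{\sigma^2}2\partial_y^2-\delta\partial_y+\log(1-p))w$ and $\|g_t^{(l)}\|_1\le Ct^{-l/2}$ for $l\le4$. Hence, for $j=0,1,2$,
\[
\int_\R|\partial_t^jw_y(t)|\dd y\le Cp\,\e^{-pt}(p+1/t)^j\le Cp\,t^{-j}.
\]
Let $n_0=\lceil1/\eta\rceil$ and let $\Delta$ be the forward difference in $n$. If $\nn\beta\geq\eta$ then $|1-\e^{-2\pi\ii\beta}|\geq\eta$, and summing by parts twice gives
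\[
|\widehat w_y(\beta)|\le\sum_{n<n_0}w_y(n)+\frac{w_y(n_0)}\eta+\frac1{\eta^2}\Big(|\Delta w_y(n_0)|+\sum_{n\geq n_0}|\Delta^2w_y(n)|\Big).
\]
The right-hand side is free of $\beta$, and its integral is at most $Cp(n_0+\eta^{-1}+\eta^{-2}n_0^{-1})\le Cp/\eta$. \qed

\section{Continued fractions and the order of the error}\label{sec3}

We now estimate $D$ from both sides. Section \ref{sec3.1} introduces the two arithmetic quantities that arise, and Section \ref{sec3.2} contains the main theorem.

\subsection{Definition and basic properties}\label{sec3.1}

\begin{definition}
Given $\alpha\in\R$, let $q_0=1$ and let $q_{j+1}$ be the least positive integer $q$ with $\nn{q\alpha}<\nn{q_j\alpha}$. If $\nn{q_j\alpha}=0$, then $j$ is the last index and we set $q_{j+1}=\infty$. Define
\[
K(\alpha,p)=\sum_j\frac1{q_j\sqrt{p+\nn{q_j\alpha}}},\qquad M(\alpha,p)=\max_{k\geq1}\frac1{k(p+\nn{k\alpha})}.
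\]
\end{definition}

The $q_j$ are the distinct denominators of the convergents of $\alpha$. We use the following classical facts \cite{khinchin}: an integer nearest to $q_j\alpha$ is coprime to $q_j$, and
\begin{equation}\label{cf}
\frac1{2q_{j+1}}\le\nn{q_j\alpha}\le\frac1{q_{j+1}},\qquad q_{j+2}\geq2q_j.
\end{equation}
In particular, $(p+\nn{q_j\alpha})^{-1}\asymp\min(q_{j+1},1/p)$. Part (i) of the next proposition is the standard estimate of Ostrowski and Denjoy--Koksma (compare \cite[Chapter 2]{kn}).

\begin{proposition}\label{prop}
(i) If $I$ is a set of at most $L$ consecutive integers, then for all $y\in\R$,
\[
\Big|\sum_{n\in I}\psi(y-n\alpha)\Big|\le5\sum_j\frac{\min(L,q_{j+1})}{q_j}.
\]
(ii) We have $M(\alpha,p)\le p^{-1/2}K(\alpha,p)$ and
\[
\sum_j\frac1{q_j(p+\nn{q_j\alpha})}\le C\big(M(\alpha,p)+p^{-1/2}\big).
\]
\end{proposition}

\begin{proof}
(i) For coprime $r$ and $q$, Hermite's identity gives
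\begin{equation}\label{hermite}
\sum_{n=1}^q\psi(y-nr/q)=\psi(qy).
\end{equation}
Take $q=q_j$ and $r$ nearest to $q\alpha$, so that $|n\alpha-nr/q|\le1/q$ for $1\le n\le q$. Replacing $r/q$ by $\alpha$ changes each term by at most $1/q$, apart from at most three terms that cross a jump and change by at most $1$. So any $q_j$ consecutive terms have sum at most $5$ in modulus. Now split $I$ greedily into such blocks, longest first. At most $\min(L,q_{j+1})/q_j$ blocks have length $q_j$.

\medskip\noindent(ii) The maximum defining $M$ is attained at some $q_j$, which gives the first claim. The terms of the sum are comparable to $b_j=\min(q_{j+1},1/p)/q_j$. By \eqref{cf}, those with $q_j>1/p$ have bounded sum. There are $O(\log(1/p))$ other $b_j$; each is at least $1$, and their product is $1/p$. Hence at most three of them exceed $p^{-1/4}$, and the sum is at most $CM+Cp^{-1/4}\log(1/p)$.
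\end{proof}

\subsection{General two-sided bounds}\label{sec3.2}

\begin{theorem}\label{main}
Assume \eqref{mom} and \eqref{lat}, and let $\alpha=\theta+a\sqrt p$.

\medskip\noindent(i) Uniformly for $|a|\le A$ and $0<p\le1/2$,
\[
\dK(W,Z)\asymp p\,K(\alpha,p).
\]
(ii) Uniformly in the same range,
\[
\dW(W,Z)+p\asymp p+p^{3/2}M(\alpha,p).
\]
(iii) If $a\neq0$ is fixed, then $\liminf_{p\to0}\dW(W,Z)/p>0$. Consequently $\dW(W,Z)\asymp p+p^{3/2}M(\alpha,p)$ as $p\to0$, with constants that may depend on $a$.
\end{theorem}

\begin{remark}
A single Fourier coefficient detects only one term of the sum $K$. To show that the terms accumulate, we use a Riesz product, as in the proof of Sidon's theorem on lacunary series \cite{zygmund}. Our function does not have a lacunary spectrum, but the mixed frequencies of the product are poor denominators for $\alpha$, and so contribute little.
\end{remark}

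\begin{proof}
Let $D_y(u)=\sum_nw_y(n)\psi(u-n\alpha)$, so that $D(y)=D_y(y)$. The function $D_y$ has period $1$ and mean zero, and its Fourier coefficients are
\begin{equation}\label{four}
\widehat D_y(k)=\frac{\widehat w_y(k\alpha)}{2\pi\ii k},\qquad k\neq0.
\end{equation}

\noindent(i) \emph{Upper bound.} Split the sum $D(y)$ into blocks $L\le n<2L$, with $L=1,2,4,\ldots$. By Lemma \ref{lem2}(i), the supremum and the variation of $w_y$ on such a block are at most $CpL^{-1/2}\e^{-pL}$. Summation by parts and Proposition \ref{prop}(i) give
\[
|D(y)|\le Cp\sum_j\frac1{q_j}\sum_LL^{-1/2}\e^{-pL}\min(L,q_{j+1})\le Cp\sum_j\frac{\sqrt{\min(q_{j+1},1/p)}}{q_j}\le CpK.
\]
Since $K\geq1$, Lemma \ref{lem1} yields $\dK(W,Z)\le CpK$.

\medskip\noindent\emph{Lower bound.} The event $N=1$ gives $W$ an atom of mass at least $cp$, and $Z$ is continuous, so $\dK(W,Z)\geq cp$. By Lemma \ref{lem2}(ii), $|D-D_0|\le Cp$ on $[0,1]$. In view of Lemma \ref{lem1}, it therefore suffices to prove that
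\begin{equation}\label{goal}
\|D_0\|\geq cpK-Cp.
\end{equation}
By \eqref{four} and Lemma \ref{lem2}(iii),
\begin{equation}\label{coef}
|\widehat D_0(k)|\asymp\frac p{|k|\sqrt{p+\nn{k\alpha}}}.
\end{equation}
Call $q_j$ \emph{good} if $q_{j+1}\geq16q_j^{3/2}$. By \eqref{cf}, the other denominators contribute at most $C\sum_jq_j^{-1/4}\le C$ to $K$. Let $k_1<\cdots<k_m$ be any finite collection of good denominators. From \eqref{cf}, for $i<m$,
\begin{equation}\label{lac}
k_{i+1}\geq16k_i,\qquad \nn{k_i\alpha}\geq\frac1{2k_{i+1}},\qquad \nn{k_{i+1}\alpha}\le\frac1{16k_{i+1}}\le\frac{\nn{k_i\alpha}}8.
\end{equation}
Put $\gamma_i=\arg\widehat D_0(k_i)$ and
\[
P(u)=\prod_{i=1}^m\big(1+\cos(2\pi k_iu+\gamma_i)\big).
\]
Then $P\geq0$ and $\int_0^1P=1$, so $\|D_0\|\geq\int_0^1D_0P$. Expand $P$ into exponentials with frequencies $k=\sum_i\epsilon_ik_i$, where $\epsilon_i\in\{-1,0,1\}$. Each coefficient has modulus at most $1$. The constant term contributes nothing to $\int_0^1D_0P$, and the terms with exactly one $\epsilon_i\neq0$ contribute $\sum_i|\widehat D_0(k_i)|$.

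For any other term, let $l<r$ be the least and greatest indices with $\epsilon_i\neq0$. By \eqref{lac},
\[
|k|\geq\frac{k_r}2,\qquad \nn{k\alpha}\geq\frac{\nn{k_l\alpha}}2\geq\frac1{4k_r}.
\]
Hence $|\widehat D_0(\pm k)|\le Cp\,k_r^{-1/2}\le Cp\,4^{-r}$ by \eqref{coef}. There are at most $3^r$ terms with a given $r$, so all these terms together contribute $O(p)$. Thus $\|D_0\|\geq\sum_i|\widehat D_0(k_i)|-Cp$. Letting the $k_i$ exhaust the good denominators and using \eqref{coef} gives \eqref{goal}.

\medskip\noindent(ii) \emph{Upper bound.} By Lemma \ref{lem1}, $\dW(W,Z)\le\sqrt p\,\|D\|_1+Cp$. By Lemma \ref{lem2}(ii), followed by the Cauchy--Schwarz inequality, Parseval's identity and \eqref{four},
\begin{align}
\|D\|_1=\int_0^1\!\!\int_\R|D(y+v)|\dd y\dd v&\le\int_\R\int_0^1|D_y(y+v)|\dd v\dd y+C\sqrt p\nonumber\\
&\le\int_\R\Big(\sum_{k\geq1}\frac{|\widehat w_y(k\alpha)|^2}{k^2}\Big)^{1/2}\dd y+C\sqrt p.\label{pars}
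\end{align}
Let $\eta$ run over the numbers $p,2p,4p,\ldots$ that do not exceed $1$. Partition the positive integers into the classes $B_p=\{k:\nn{k\alpha}\le p\}$ and $B_\eta=\{k:\eta/2<\nn{k\alpha}\le\eta\}$ for $\eta>p$. Let $k(\eta)$ be the least $k\geq1$ with $\nn{k\alpha}\le2\eta$; it is one of the $q_j$. The elements of $B_\eta$, and the gaps between them, are all at least $k(\eta)$. Thus $\sum_{k\in B_\eta}k^{-2}\le Ck(\eta)^{-2}$. By Lemma \ref{lem2}(iv) and subadditivity of the square root, the integral in \eqref{pars} is at most
\[
Cp\sum_\eta\frac1{\eta\,k(\eta)}\le Cp\sum_j\frac1{q_j(p+\nn{q_j\alpha})},
\]
where we used that $k(\eta)=q_j$ implies $3\eta\geq p+\nn{q_j\alpha}$. Proposition \ref{prop}(ii) now gives $\dW(W,Z)\le C(p+p^{3/2}M)$.

\medskip\noindent\emph{Lower bound.} We have $\dW(W,Z)\geq|\phi_W(t)-\phi_Z(t)|/|t|$, where
\begin{equation}\label{phiW}
\phi_W(t)=\frac{p\,\e^{\ii apt}\phi(\sqrt pt)}{1-(1-p)\e^{\ii apt}\phi(\sqrt pt)}.
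\end{equation}
At $t=2\pi k/\sqrt p$ we have $\e^{\ii apt}\phi(\sqrt pt)=\e^{2\pi\ii k\alpha}$, so $|\phi_W(t)|\geq p/(p+2\pi\nn{k\alpha})$, while $|\phi_Z(t)|\le Cp$. Maximising over $k$ gives $\dW(W,Z)\geq cp^{3/2}M-Cp^{3/2}$, which suffices.

\medskip\noindent(iii) Let $\xi=\sigma^2/2-\ii a$ and let $\kappa_4$ be the fourth cumulant of $X$. Expanding \eqref{phiW} at $t=1$,
\[
\frac1{\phi_W(1)}-\frac1{\phi_Z(1)}=p\Big(\frac{\xi^2}2-\frac{\kappa_4}{24}\Big)+o(p).
\]
The bracket has imaginary part $-a\sigma^2/2\neq0$, so $\liminf_{p\to0}|\phi_W(1)-\phi_Z(1)|/p>0$.
\end{proof}

\section{Rates of asymmetric Laplace approximation}\label{sec4}

We apply the preceding results first to rational and then to irrational offsets. In these two subsections $a$ is fixed, $p\to0$, and constants may depend on $a$. Since replacing $(X,\theta,a)$ by $(-X,-\theta,-a)$ changes neither distance, we take $a\geq0$ in their proofs. In Section \ref{sec4.3} we let $a$ vary.

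\subsection{Rational offsets}\label{sec4.1}

For rational offsets, which include all integer-valued summands, the leading constant in the Kolmogorov distance can be found as well. We write $\zeta(\cdot)$ and $\zeta(\cdot,\cdot)$ for the Riemann and Hurwitz zeta functions.

\begin{theorem}\label{thmrat}
Assume \eqref{mom} and \eqref{lat}, where $\theta$ is rational with denominator $s\geq1$ in lowest terms.

\medskip\noindent(i) If $a=0$, then $\dK(W,Z)\asymp\dW(W,Z)\asymp p^{1/2}$.

\medskip\noindent(ii) If $a\neq0$, then $\dW(W,Z)\asymp p$.

\medskip\noindent(iii) If $a\neq0$, then
\[
\dK(W,Z)=\frac{\zeta(3/2)}{(2\pi s)^{3/2}\,\sigma\sqrt{|a|}}\;p^{3/4}+O(p).
\]
\end{theorem}

\begin{remark}
For fair $\pm1$ summands, rescaling to span one gives $\dK(W,Z)\sim c_0|a|^{-1/2}p^{3/4}$ with $c_0=\zeta(3/2)(2\pi)^{-3/2}=0.1658\ldots$. Heuristically, the drift carries the lattice through a full period after about $p^{-1/2}$ steps, so the lattice remains visible only when $N$ is at most of this order. That event has probability of order $p^{1/2}$, and on it the central atoms of $S_N$ have mass of order $p^{1/4}$.
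\end{remark}

\begin{proof}
(i) Here $\alpha=\theta$ and the last denominator is $s$. So $K\asymp p^{-1/2}$ and $M\asymp p^{-1}$, and Theorem \ref{main} applies.

\medskip\noindent(ii) If $k\delta<1/(2s)$, then $\nn{k\alpha}\geq k\delta$, because $k\theta\in s^{-1}\Z$. Otherwise $kp\geq p/(2s\delta)$. In both cases $k(p+\nn{k\alpha})\geq c\sqrt p$. Hence $M\le Cp^{-1/2}$, and Theorem \ref{main}(iii) applies.

\medskip\noindent(iii) By Lemma \ref{lem1}, we must evaluate $\|D\|$ up to $O(p)$. We first replace the sum by an integral. For $1\le j\le s$ let $f_j(t)=w_y(t)\psi(y-j\theta-\delta t)$, so that $D(y)=\sum_{j=1}^s\sum_{l\geq0}f_j(j+ls)$. The jumps of $f_j$ are $1/\delta$ apart and $w_y$ is unimodal. So the total variation of $f_j$ on $[1,\infty)$ is at most
\[
C\sup_{t\geq1}w_y(t)+C\delta\int_0^\infty w_y(t)\dd t\le Cp,
\]
by Lemma \ref{lem2}(i). Also $\int_0^sw_y\le Cp$. Therefore $\sum_lf_j(j+ls)=s^{-1}\int_0^\infty f_j+O(p)$, and by \eqref{hermite}, uniformly in $y$,
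\begin{equation}\label{DI}
D(y)=\frac{I(y)}s+O(p),\qquad I(y)=\int_0^\infty w_y(t)\psi\big(s(y-\delta t)\big)\dd t.
\end{equation}

Next we reduce to the weight $w_0$. Let $\tau$ be the time at which a Brownian motion started from $0$, with drift $\delta$ and variance parameter $\sigma^2$, first hits $y$. Decomposing its transition density at $\tau$ gives $w_y(t)=\E[(1-p)^\tau w_0(t-\tau);\,\tau<t]$. Hence
\[
I(y)=\E\big[(1-p)^\tau H\big(s(y-\delta\tau)\big);\,\tau<\infty\big],\qquad H(u)=\int_0^\infty w_0(t)\psi(u-s\delta t)\dd t.
\]
Since $I(0)=H(0)$, it follows that
\begin{equation}\label{sand}
|H(0)|\le\|I\|\le\|H\|.
\end{equation}

The function $H$ is continuous, has period $1$ and has mean zero. By \eqref{w0}, its $k$th Fourier coefficient is
\[
\frac p{(1-p)\sigma}\cdot\frac1{2\pi\ii k\sqrt{2(\lambda+2\pi\ii ks\delta)}},\qquad k\neq0,
\]
with principal branches here and below. As $|(\lambda+\ii\omega)^{-1/2}-(\ii\omega)^{-1/2}|\le\lambda|\omega|^{-3/2}$, we obtain, uniformly in $u$,
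\begin{equation}\label{Hh}
H(u)=\frac p{\sigma\sqrt{2s\delta}}\,h(u)+O(p^{5/4}),\qquad h(u)=\sum_{k\neq0}\frac{\e^{2\pi\ii ku}}{(2\pi\ii k)^{3/2}}.
\end{equation}
Hurwitz's formula \cite[Theorem 12.6]{apostol} states that $h(u)=\zeta(-\frac12,u)/\Gamma(\frac32)$ for $0<u\le1$. Since $\partial_u^2\zeta(-\frac12,u)=-\frac14\zeta(\frac32,u)<0$, the function $h$ is concave on $[0,1]$. Its minimum is therefore
\[
h(0)=h(1)=-\sqrt2\,\zeta(3/2)(2\pi)^{-3/2}.
\]
Concavity also gives $0=\int_0^1h\geq\frac12(h(0)+\max h)$, so that $\|h\|=|h(0)|$. The result now follows from \eqref{DI}, \eqref{sand} and \eqref{Hh}, with $\delta=a\sqrt p$.
\end{proof}

\subsection{Irrational offsets}\label{sec4.2}

An irrational offset smooths the sum even when $a=0$. A drift undoes this at special values of $p$, because $\alpha$ passes through every nearby rational on one side of $\theta$ as $p\to0$.

\begin{theorem}\label{thmirr}
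Assume \eqref{mom} and \eqref{lat}, with $\theta$ irrational.

\medskip\noindent(i) Let $a=0$. Then $\dK(W,Z)=O(p)$ if and only if the denominators $q_j(\theta)$ of $\theta$ satisfy
\begin{equation}\label{brj}
\sum_j\frac{\sqrt{q_{j+1}(\theta)}}{q_j(\theta)}<\infty,
\end{equation}
and in that case $\dW(W,Z)=O(p)$ too.

\medskip\noindent(ii) Let $a\neq0$ and $\nu\geq2$. The following are equivalent:
\begin{itemize}
\item[(a)] $\dK(W,Z)=O(p^{\frac12+\frac1{2\nu}})$;
\item[(b)] $\dW(W,Z)=O(p^{\frac12+\frac1{2\nu}})$;
\item[(c)] there is $c>0$ such that $|r/k-\theta|\geq ck^{-\nu}$ for all integers $r$ and $k\geq1$ with $a(r/k-\theta)>0$.
\end{itemize}
(iii) If $a\neq0$, then neither $\dK(W,Z)$ nor $\dW(W,Z)$ is $o(p^{3/4})$.
\end{theorem}

\begin{remark}
By the Borel--Cantelli lemma, almost every $\theta$ satisfies \eqref{brj}, and satisfies (c) for every $\nu>2$. For such offsets, a non-zero drift lowers the exponent of convergence from $1$ to $3/4$. Theorems \ref{thmrat}(iii) and \ref{thmirr}(iii) together show that, for $a\neq0$, no lattice distribution satisfying \eqref{mom} has $\dK(W,Z)=o(p^{3/4})$.
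\end{remark}

\begin{proof}
(i) As $p\downarrow0$, $K(\theta,p)$ increases to $\sum_jq_j^{-1}\nn{q_j\theta}^{-1/2}$. By \eqref{cf} this is finite exactly when \eqref{brj} holds. Now use Theorem \ref{main} and the inequality $M\le p^{-1/2}K$.

\medskip\noindent(ii) Assume (c). Given $k\geq1$, let $r$ be an integer nearest to $k\alpha$. If $\nn{k\alpha}<k\delta/2$, then $\delta/2<r/k-\theta<3\delta/2$, and (c) forces $k\geq cp^{-1/(2\nu)}$. Thus every $k$ satisfies
\[
\nn{k\alpha}\geq ck\sqrt p\qquad\text{or}\qquad k\geq cp^{-1/(2\nu)}.
\]
Since the $q_j$ grow geometrically, it follows that
\[
K\le C\big(p^{-1/4}+p^{-\frac12+\frac1{2\nu}}\big),\qquad M\le C\big(p^{-1/2}+p^{-1+\frac1{2\nu}}\big).
\]
As $\nu\geq2$, Theorem \ref{main} gives (a) and (b).

Conversely, let $r/k>\theta$ be close to $\theta$, and choose $p=(r/k-\theta)^2/a^2$, so that $\alpha=r/k$. Then $K\geq1/(k\sqrt p)$ and $M\geq1/(kp)$. Writing $d$ for either distance, Theorem \ref{main} gives
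\begin{equation}\label{spike}
\sqrt p/k\le C\big(d(W,Z)+p\big).
\end{equation}
Under (a) or (b) we deduce that $1/k\le Cp^{1/(2\nu)}\le C(r/k-\theta)^{1/\nu}$. This is (c), since fractions bounded away from $\theta$ satisfy (c) trivially.

\medskip\noindent(iii) Infinitely many convergents of $\theta$ satisfy $0<r/k-\theta<k^{-2}$. For the corresponding $p$ we have $1/k\geq cp^{1/4}$, so \eqref{spike} gives $d(W,Z)\geq cp^{3/4}-p$.
\end{proof}

The following example shows that every offset occurs, and that the sign of $a$ can change the rate.

\begin{example}
Let $b$ be the density of the sum of four independent uniform variables on $(-\frac12,\frac12)$. Its Fourier transform has zeros of order four at the non-zero multiples of $2\pi$. By Poisson summation, $\sum_{u\in\theta+\Z}u^lb(u)=\int_\R u^lb(u)\dd u$ for $l=0,1,2,3$ and every $\theta$. So $\Pb(X=u)=b(u)$, $u\in\theta+\Z$, defines a distribution on at most four points that satisfies \eqref{mom} and \eqref{lat}, with $\sigma^2=1/3$.

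Now take $\theta=[0;c_1,c_2,\ldots]$, with convergents $r_n/k_n$, where $c_{n+1}=1$ for odd $n$ and $c_{n+1}=2k_n^n$ for even $n$. The convergents above $\theta$ are those with $n$ odd, and they satisfy $r_n/k_n-\theta\geq1/(3k_n^2)$. By Legendre's criterion, any reduced fraction that is not a convergent satisfies $|r/k-\theta|\geq1/(2k^2)$. So for $a>0$, condition (c) holds with $\nu=2$, and both distances are $O(p^{3/4})$. For even $n$ we have $0<\theta-r_n/k_n<k_n^{-n}$. So for $a<0$, condition (c) fails for every $\nu$, and neither distance is $O(p^{1/2+\epsilon})$ for any $\epsilon>0$.
\end{example}

\subsection{Averaging over the drift}\label{sec4.3}

The slow rates of Section \ref{sec4.2} require a coincidence between $a$ and $p$. We finish by showing that such coincidences are rare. The first part of the result needs neither a lattice nor a smoothness assumption. It is in the spirit of Klartag and Sodin \cite{ks}, who improved the Berry--Esseen rate for weighted sums with typical weights. For $A>0$ put
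\[
\overline d_{\mathrm K}(p)=\frac1{2A}\int_{-A}^A\dK(W,Z)\dd a,
\]
where $W$ and $Z$ both depend on $a$.

\begin{theorem}\label{thmavg}
Let $0<p\le1/2$.

\medskip\noindent(i) Under \eqref{mom} alone, $\overline d_{\mathrm K}(p)\le Cp^{3/4}$, where $C$ depends only on $A$, $\sigma$ and $\E[X^4]$. The exponent $3/4$ cannot be increased.

\medskip\noindent(ii) If also \eqref{lat} holds, with an irrational $\theta$ satisfying \eqref{brj}, then $\overline d_{\mathrm K}(p)\asymp p$, with constants depending on $A$ and the distribution of $X$.
\end{theorem}

\begin{proof}
(i) Here constants depend only on $A$, $\sigma$ and $\E[X^4]$. The density of $Z$ is at most $1/(\sqrt2\sigma)$, so Esseen's smoothing inequality gives
\[
\dK(W,Z)\le C\int_0^{1/p}|\phi_W(t)-\phi_Z(t)|\frac{\mathrm dt}t+Cp.
\]
Let $\rho(u)=1-|\phi(u)|$. For a sufficiently small constant $u_0\in(0,1]$ we have $\rho(u)\geq cu^2$ for $|u|\le u_0$. Moreover, by \eqref{mom} and \eqref{phiW},
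\[
\Big|\frac1{\phi_W(t)}-\frac1{\phi_Z(t)}\Big|\le Cpt^2(1+t^2)\le\frac1{2|\phi_Z(t)|},\qquad 0\le t\le u_0/\sqrt p.
\]
In this range, therefore, $|\phi_W(t)-\phi_Z(t)|\le Cpt^2/(1+t^2)$. Beyond it we use $|\phi_Z(t)|\le Ct^{-2}$ and substitute $u=\sqrt pt$, to get
\begin{equation}\label{smooth}
\dK(W,Z)\le Cp\log(1/p)+Cp\int_{u_0}^{1/\sqrt p}\frac{\mathrm du}{u\,|1-(1-p)\phi(u)\e^{\ii a\sqrt pu}|}.
\end{equation}

For $0\le r\le1$ we have $|1-r\e^{\ii\gamma}|\geq c(1-r+\nn{\gamma/2\pi})$. As $a$ runs over $[-A,A]$, the phase in \eqref{smooth} covers an interval of length $2A\ell$, where $\ell=\sqrt pu\le1$. So the average of the integrand over $a$ is at most $C(u\ell)^{-1}\log(1+\ell/\rho(u))$.

If $\rho(u),\rho(u')\le\epsilon$, then $1-|\phi(u-u')|^2\le8\epsilon$. This follows on applying $1-\cos(x-y)\le2(1-\cos x)+2(1-\cos y)$ with $x=u(X_1-X_2)$ and $y=u'(X_1-X_2)$. Hence the set $\{\rho\le\epsilon\}$ meets each interval $I_m=[mu_0,(m+1)u_0]$ in a set of diameter at most $C\sqrt\epsilon$. It follows that, for any $\ell>0$,
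\[
\int_{I_m}\log\Big(1+\frac\ell{\rho(u)}\Big)\dd u\le C\int_0^\infty\sqrt\epsilon\,\frac{\ell}{\epsilon(\epsilon+\ell)}\dd\epsilon\le C\sqrt\ell.
\]
On $I_m$, $m\geq1$, we have $u\asymp m$ and $\sqrt pu\asymp m\sqrt p$. The average of the last term of \eqref{smooth} is thus at most $Cp\sum_{m\geq1}m^{-1}(m\sqrt p)^{-1/2}\le Cp^{3/4}$. Optimality of the exponent follows from Theorem \ref{thmrat}(iii) and Fatou's lemma.

\medskip\noindent(ii) Since $K\geq1$, by Theorem \ref{main}(i) it suffices to bound the mean of $K(\alpha,p)$ over $|\alpha-\theta|\le\epsilon$, where $\epsilon=A\sqrt p$. By \eqref{cf},
\[
K(\alpha,p)\le\sum_{r/k}k^{-3/2}|\alpha-r/k|^{-1/2}\,\mathbb I\big(|\alpha-r/k|\le k^{-2}\big),
\]
where the sum is over reduced fractions. For $Q=1,2,4,\ldots$, the fractions with $Q\le k<2Q$ are at least $(2Q)^{-2}$ apart, so at most $C(1+\epsilon Q^2)$ of them contribute to the mean.

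If $\epsilon Q^2\geq1$, each contributes at most $C\epsilon^{-1}Q^{-5/2}$, for a total of at most $CQ^{-1/2}$. If $\epsilon Q^2<1$, there are boundedly many, and each contributes at most $Ck^{-3/2}|\theta-r/k|^{-1/2}$. This is at most $CQ^{-1/2}$ unless $|\theta-r/k|<1/(2k^2)$. In that case $k=q_j(\theta)$ for some $j$, by Legendre's criterion, and the contribution is at most $C\sqrt{q_{j+1}(\theta)}/q_j(\theta)$ by \eqref{cf}. Summing over $Q$ and using \eqref{brj} completes the proof.
\end{proof}

\end{document}
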